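# On the depth of residual ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network with $n$ blocks, each scaled by $\lambda$, is often pictured as an ensemble of shallow models. The Residual Expansion Theorem of Dherin and Munn supports this picture to second order in $\lambda$, for smooth branches and fixed depth. We give an expansion to every order whose remainder is uniform in depth and width, and we prove that it is optimal. Its members are rescaled subnetworks, and its weights do not depend on the branches. For branches of smoothness $s\ge1$, where $s=1$ covers ReLU, and for bounded $\lambda n$, truncation at depth $k\ge s$ leaves an error of order
$$(\lambda n)^{s+1}k^{-s/2}(1-k/n)^{1+s/2}.$$
At large width, no formula whose terms each involve at most $k$ branches does better. For independent centered branches and $k\le n/2$, the same law holds in root mean square with $\lambda\sqrt n$ in place of $\lambda n$. For Gaussian ReLU networks of any width at least two, the best error is of exact order $(\lambda\sqrt n)^{5/2}k^{-3/4}$, from $k=2$ up to a constant fraction of the depth.

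## 1 Introduction

Skip connections [10] let a signal pass through any subset of a network's blocks. Veit et al. [22] argued from lesion experiments that the small subsets do most of the work, so that a deep residual network acts like an ensemble of shallow ones. Dherin and Munn [7] gave this idea an analytical form. For smooth branches $F_i$, their Residual Expansion Theorem states that the tower $R=(1+\lambda F_n)\circ\cdots\circ(1+\lambda F_1)$ satisfies
$$R(z)=z+\lambda\sum_iF_i(z)+\lambda^2\sum_{i<j}F_j'(z)F_i(z)+\mathcal O(\lambda^3).\tag{1}$$

Equation (1) describes the limit $\lambda\to0$ at fixed depth. At the scalings $\lambda=1/n$ and $\lambda=1/\sqrt n$ its remainder need not be small, and further Taylor terms need not help. Section 3.1 gives a ReLU network with $\lambda=1/n$ whose Taylor series converges to the wrong value. This leaves a basic question: how deep must the members of an ensemble be in order to reproduce the network to a given accuracy?

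We answer it by expanding in a different way. We keep $j$ of the $n$ blocks, multiply their branches by $n/j$, and average over all choices. We then extrapolate from a few depths $j\le k$ to the full depth. The result contains (1), needs no derivatives, and converges at a rate that is independent of depth and width.

Our contributions are the following.

- We construct a residual expansion to all orders, for every smoothness down to Lipschitz, and bound its remainder jointly in $\lambda$, $n$ and $k$; see Theorem 3.1(i).
- We prove a matching lower bound against every expansion whose terms involve at most $k$ branches; see Theorem 3.1(ii).
- We show that independent centered branches allow the larger scale $\lambda=1/\sqrt n$, again with the optimal rate; see Theorem 4.1.
- We find the exact rate for Gaussian ReLU networks at finite width. In particular, the root mean square remainder in (1) is at least of order $\lambda^{5/2}$ for these networks; see Theorem 4.2.

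Appendices A and B contain two probabilistic estimates used in the proofs.

## 2 Related work

**Residual Architectures and Ensembles.** Besides [7], the closest work is that of Yan et al. [23]. They decompose a network exactly by Möbius inversion over masks of its blocks. For smooth branches, they show that each fixed $k$-way term is $\mathcal O(\lambda^k)$, with a constant depending on the network and the input. Chen et al. [5] expand residual computations in jets, and point out that their remainders need not vanish. These results do not give a truncation error that tends to zero uniformly in depth. For the Taylor and Möbius expansions, Section 3.1 shows that no such bound holds for ReLU branches.

**Subsampling and Extrapolation.** Random deletion of blocks is the stochastic depth method of Huang et al. [12]. Hayou and Ayed [8] study it through a second-order expansion in the mask. The rate $k^{-1/2}$ is familiar from randomized Euler schemes [14]. Combining several sample sizes to cancel bias is the generalized jackknife, and our geometric choice of sizes is that of Romberg extrapolation. Jiao and Han [15] and Koltchinskii [17] use the jackknife to obtain bias of order $k^{-s/2}$ for smooth functions of a sample mean, and we borrow this idea. Here it must be applied to an ordered composition of nonlinear maps sampled without replacement, and the bound must also be sharp in $\lambda$ and in $n-k$.

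**Lower Bounds on Interaction Order.** Pairs of distributions with equal $k$-wise marginals are the standard obstruction to low-degree approximation [3]. Our pair comes from Reed–Solomon codes, as in secret sharing [21]. Ivanisvili, Vershynin and Xie [13] use bump functions on a packing to limit Jackson inequalities on the hypercube.

**Random Networks and Depth.** The role of $1/\sqrt n$ in stable initialization is well established [9, 19]. We use the Hoeffding decomposition and its noise operator [20, Chapter 8]. Analogous upper bounds for Wiener chaos truncation are known under Malliavin smoothness [4]. The ReLU kernel is due to Cho and Saul [6]. Its singularity governs spectral decay in the input variable at infinite width [1, 2]. We show that it also governs interactions between blocks at finite width.

## 3 The uniform residual expansion theorem

We use the architecture of [7],
$$f=D\circ R\circ E,\qquad R=(1+\lambda F_n)\circ\cdots\circ(1+\lambda F_1),\tag{2}$$
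where

- $E$ is an arbitrary encoder with values in $\mathbb R^d$;
- the $F_i:\mathbb R^d\to\mathbb R^d$ are the branches, and $\lambda>0$;
- $D$ is an affine decoder with linear part $W$.

Vectors carry the Euclidean norm and derivatives the operator norm. For $s\ge1$, write $s=r+\alpha$ with $r=\lceil s\rceil-1$ and $0<\alpha\le1$. Let $\mathcal F_s$ be the class of $C^r$ maps with
$$|F(0)|\le1,\qquad \|F^{(l)}(x)\|\le1\quad(1\le l\le r),\qquad \|F^{(r)}(x)-F^{(r)}(y)\|\le|x-y|^\alpha .$$
All these maps are 1-Lipschitz, and $\mathcal F_1$ requires no differentiability. Larger bounds on the branches can be absorbed into $\lambda$.

An **ensemble of order $k$** is any formula
$$\sum_{S\subseteq\{1,\dots,n\},\ |S|\le k}\Phi_S\big((F_i)_{i\in S},z\big).$$
The maps $\Phi_S$ are arbitrary and may depend on $n,d,\lambda$. They may evaluate or differentiate their own branches anywhere, but they do not see the other branches. The Taylor and Möbius expansions truncated at order $k$ are examples.

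Our ensembles are built from subnetworks. Put $\tau=\lambda n$. For $S=\{i_1<\dots<i_j\}$, define
$$R_S=\Big(1+\frac\tau jF_{i_j}\Big)\circ\cdots\circ\Big(1+\frac\tau jF_{i_1}\Big),\qquad B_j=\binom nj^{-1}\sum_{|S|=j}R_S,\qquad h_j=\frac1j-\frac1n.\tag{3}$$
Given $1\le k<n$, set $j_0=k$. Let $j_{a+1}$ be the largest $j\ge1$ with $h_j\ge2h_{j_a}$, for as long as one exists, and let $J_k=\{j_0,j_1,\dots\}$. For $k\le n/2$, define
$$A_k=\sum_{j\in J_k}\gamma_jB_j,\qquad \gamma_j=\prod_{l\in J_k\setminus\{j\}}\frac{h_l}{h_l-h_j}.\tag{4}$$
For $n/2<k<n$ we treat the first $k$ blocks exactly and set
$$A_k=R^{\le k}+\sum_{j\in J_k}\gamma_j\big(B_j-B_j^{\le k}\big).$$
The superscript means that blocks of index greater than $k$ are omitted, with no change of scale. In both cases $A_k$ is a linear combination of subnetworks of depth at most $k$. Finally, let $A_0=\mathrm{id}$ and $A_n=R$, and put
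$$M_0=D\circ E,\qquad M_k=W(A_k-A_{k-1})\circ E,$$
so that $f=M_0+M_1+\dots+M_n$.

**Theorem 3.1 (The Uniform Residual Expansion Theorem).** *Let $s\ge1$, $\tau=\lambda n\le T$ and $1\le k<n$, and put*
$$\rho=\tau^{s+1}\,k^{-s/2}\,(1-k/n)^{1+s/2}.\tag{5}$$
*There are constants $c,C>0$, depending only on $s$ and $T$, with the following properties.*

*(i) Let $F_1,\dots,F_n\in\mathcal F_s$ and $k\ge k_s:=2\cdot8^{\lceil s\rceil-2}$. Then, for $|z|\le1$ and $|E(x)|\le1$,*
$$|R(z)-A_k(z)|\le C\rho,\qquad \Big|f(x)-\sum_{j=0}^kM_j(x)\Big|\le C\|W\|\rho .$$
*For the finitely many orders $s\le k<k_s$, the same bounds hold with $J_k$ replaced by $\{1,\dots,k\}$.*

*(ii) Let $d\ge4k\lceil\log_2(4k)\rceil$. For every ensemble of order $k$, there are $F_1,\dots,F_n\in\mathcal F_s$ for which it differs from $R$ by at least $c\rho$ at $z=0$.*

The definition of $A_k$ does not involve $s$, so a single expansion attains the optimal rate for every smoothness.

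Below, $c$ and $C$ may change from line to line, and $C_p$ may also depend on $p$. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We use the discrete Gronwall lemma: if $a,b_l\ge0$ and $x_i\le a+\sum_{l=1}^ib_lx_{l-1}$ for all $i\ge0$, then $x_i\le a\exp(\sum_lb_l)$. We also use the Burkholder–Davis–Gundy inequality in Hilbert space [18]: for martingale differences $\xi_l$ and $p\ge2$,
$$\Big\|\max_i\Big|\sum_{l\le i}\xi_l\Big|\Big\|_p\le C_p\Big\|\Big(\sum_l|\xi_l|^2\Big)^{1/2}\Big\|_p\le C_p\Big(\sum_l\|\xi_l\|_p^2\Big)^{1/2}.\tag{6}$$

*Proof of (i).* **Step 1: perturbing the branches.** We state this step in a form that Section 4 will reuse. Let $G_i/2\in\mathcal F_s$. For $u\in\mathbb R^n$, define
$$z_0(u)=z,\qquad z_i(u)=z_{i-1}(u)+\lambda(F_i+u_iG_i)(z_{i-1}(u)),\qquad z_i=z_i(0).$$
For $1\le q\le r$, set $y_{0,q}=0$ and
$$y_{i,q}=y_{i-1,q}+\lambda F_{i,q}+\lambda u_iG_{i,q-1}.\tag{7}$$
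Here, with $H$ standing for $F$ or $G$, we write $H_{i,0}=H_i(z_{i-1})$ and
$$H_{i,q}=\sum_{l=1}^q\frac1{l!}\sum_{\substack{q_1+\dots+q_l=q\\ q_1,\dots,q_l\ge1}}H_i^{(l)}(z_{i-1})[y_{i-1,q_1},\dots,y_{i-1,q_l}].$$
By induction on $i$, both $y_{i-1,q}$ and $H_{i,q}$ are homogeneous polynomials of degree $q$ in $u_1,\dots,u_{i-1}$. Define the remainders
$$H_i^*=H_i(z_{i-1}(u))-\sum_{q=0}^rH_{i,q},\qquad e_i=z_i(u)-z_i-\sum_{q=1}^ry_{i,q}.$$
Summing the increments of $z_i(u)$ gives
$$z_n(u)-z_\ell(u)=P_\ell(u)+\lambda\sum_{i>\ell}(F_i^*+u_iG_i^*).\tag{8}$$
The polynomial $P_\ell=\lambda\sum_{i>\ell}\sum_{q=0}^r(F_{i,q}+u_iG_{i,q})$ has degree at most $r+1$, and $P_\ell(0)=z_n-z_\ell$. Subtracting the recursions (7) from that of $z_i(u)-z_i$ gives
$$e_i=e_{i-1}+\lambda(F_i^*+u_iG_i^*)+\lambda u_iG_{i,r}.\tag{9}$$

Let $Y_{i,q}=\max_{1\le t\le q}|y_{i,t}|^{1/t}$, with $Y_{i,0}=0$. We claim that
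$$|H_{i,q}|\le2|y_{i-1,q}|+CY_{i-1,q-1}^{\,q}\quad(1\le q\le r),\qquad |H_i^*|\le2|e_{i-1}|+CY_{i-1,r}^{\,s}.\tag{10}$$
The first bound follows by separating the term $l=1$. For the second, write $y=\sum_qy_{i-1,q}$ and $Y=Y_{i-1,r}$. Replacing $H_i(z_{i-1}(u))$ by $H_i(z_{i-1}+y)$ costs at most $2|e_{i-1}|$, which settles the case $r=0$.

Suppose that $r\ge1$ and $Y\le1$. Then $|y|\le rY$, so the Taylor polynomial of degree $r$ approximates $H_i(z_{i-1}+y)$ within $CY^s$. Expand this polynomial multilinearly. The terms with $q_1+\dots+q_l\le r$ sum to $\sum_qH_{i,q}$, and the others are bounded by $CY^{r+1}\le CY^s$. If instead $Y>1$, then $|H_i(z_{i-1}+y)-H_{i,0}|$ and all the $|H_{i,q}|$ with $q\ge1$ are at most $CY^r\le CY^s$. This proves (10).

**Step 2: random subnetworks.** Take $G_i=F_i$. Let $S$ be a uniform subset of size $j<n$, and set
$$w_i=\frac nj\mathbf 1_{i\in S},\qquad u_i=w_i-1,\qquad \sigma=\tau\sqrt{h_j}\le T.$$
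Then $z_n(u)=R_S(z)$. If each vector $X_l$ is a function of $u_1,\dots,u_{l-1}$, Lemma A.1 gives, for $p\ge2$,
$$\Big\|\max_i\Big|\lambda\sum_{l\le i}u_lX_l\Big|\Big\|_p\le C_p\,\sigma\,\big\|\max_l|X_l|\big\|_{2p}.\tag{11}$$

Since $1+|z_i|\le2e^T$, we have $|F_{i,0}|\le C$. For $1\le q\le r$, equations (7) and (10) and Gronwall's lemma give
$$\max_i|y_{i,q}|\le C\max_iY_{i,q-1}^{\,q}+C\max_i\Big|\lambda\sum_{l\le i}u_lF_{l,q-1}\Big|.$$
By induction on $q$, using (11) and then (10), both $\max_i|y_{i,q}|$ and $\max_i|F_{i,q}|$ have $L^p$ norm at most $C_p\sigma^q$ for every finite $p$.

In (9) we now have $F_i^*+u_iG_i^*=w_iF_i^*$, where $w_i\ge0$ and $\lambda\sum_iw_i=\tau$ for every $S$. Gronwall's lemma therefore gives
$$\max_i|e_i|\le C\max_iY_{i,r}^{\,s}+C\max_i\Big|\lambda\sum_{l\le i}u_lF_{l,r}\Big|.$$
The right side has mean at most $C(\sigma^s+\sigma^{r+1})\le C\sigma^s$. Writing $\mathbb E_j$ for the mean over $S$, we conclude from (10) that
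$$\mathbb E_j\max_i|F_i^*|\le C\tau^sh_j^{s/2}.\tag{12}$$

**Step 3: the weights.** We show that
$$|J_k|\ge r+1,\qquad \sum_{j\in J_k}|\gamma_j|\,(h_j/h_k)^{1+s/2}\le C.\tag{13}$$
For $1\le j\le n-2$ we have $h_j/h_{j+1}=\frac{j+1}j\cdot\frac{n-j}{n-j-1}\le4$. Hence $2\le h_{j_{a+1}}/h_{j_a}\le8$. If $a_*$ is the last index of the sequence, then $k\le h_1/h_k<2\cdot8^{a_*}$. Thus $k\ge k_s$ implies $a_*\ge r$.

Since $\prod_{t\ge1}(1-2^{-t})^{-1}<4$, we also have
$$|\gamma_{j_a}|\le\prod_{t=1}^a\frac{2^{-t}}{1-2^{-t}}\ \prod_{t\ge1}\frac1{1-2^{-t}}\le16\cdot2^{-a(a+1)/2}.$$
Together with $h_{j_a}/h_k\le8^a$, this proves (13) for $k\ge k_s$.

If $s\le k<k_s$ and $J_k=\{1,\dots,k\}$, then $|J_k|\ge r+1$, $h_j/h_k\le4^k$ and $|\gamma_j|\le k^{2k}$. So (13) holds in this case too.

**Step 4: extrapolation.** A monomial in $w$ of degree $a\ge1$ with $b$ distinct variables has mean
$$\Big(\frac nj\Big)^a\,\frac{j(j-1)\cdots(j-b+1)}{n(n-1)\cdots(n-b+1)}\qquad(1\le j\le n).$$
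This is a polynomial of degree at most $a-1$ in $1/j$. Hence $\mathbb E_jP_\ell(u)=Q(h_j)$ for a polynomial $Q$ of degree at most $r$. Taking $j=n$, where $u=0$, gives $Q(0)=z_n-z_\ell$. The $\gamma_j$ are the Lagrange weights for evaluation at $0$ from at least $r+1$ nodes, so $\sum_j\gamma_jQ(h_j)=Q(0)$.

Let $\ell=0$ if $k\le n/2$, and $\ell=k$ otherwise. By definition, $A_k(z)=z_\ell+\sum_j\gamma_j\mathbb E_j[z_n(u)-z_\ell(u)]$. Thus (8) gives
$$A_k(z)-R(z)=\lambda\sum_{j\in J_k}\gamma_j\,\mathbb E_j\sum_{i>\ell}w_iF_i^*.$$
We have $\sum_{i>\ell}w_i\le2(n-k)h_j/h_k$. Indeed, for $k\le n/2$ the sum equals $n$. For $k>n/2$ it is at most $(n-k)(1+nh_j)$, and $nh_k<1$. Now (12) and (13) yield
$$|A_k(z)-R(z)|\le C\lambda(n-k)\tau^sh_k^{s/2}=C\rho.$$
The bound for $f$ follows from $f-\sum_{j\le k}M_j=W(R-A_k)\circ E$. ∎

*Proof of (ii).* The early blocks will write a codeword into the state, and the late blocks will test which of two codes it belongs to. No $k$ blocks will carry any information about the answer.

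Put $\sigma=\tau\sqrt{h_k}=\lambda\sqrt{n(n-k)/k}$. If $k\le n/4$, take $N=2k$ and $b=\lfloor n/(4k)\rfloor\ge n/(8k)$. Otherwise take $N=k+\lfloor(n-k)/2\rfloor$ and $b=1$. In both cases,
$$k\le N<4k,\qquad n-Nb\ge\frac{n-k}2,\qquad \lambda b\sqrt{N-k+1}\ge\frac\sigma8 .$$

Let $\nu=\lceil\log_2(4k)\rceil$, let $\mathbb F$ be the field with $2^\nu$ elements, and fix distinct $t_0,\dots,t_N\in\mathbb F$. For $\iota\in\{0,1\}$, let $\mathcal C_\iota$ be the set of words $x=(\iota t_l^k+P(t_l))_{l=0}^N$, where $P$ ranges over the polynomials of degree less than $k$. By interpolation, any $k$ coordinates of a uniform word in either code are uniform on $\mathbb F^k$. Two words that come from different polynomials agree in at most $k$ coordinates. In particular, the two codes are disjoint.

A maximal $\frac12$-separated subset of the unit ball of $\mathbb R^\nu$ has at least $2^\nu$ points, by comparison of volumes. Choose such points $\omega(a)$ for $a\in\mathbb F$, and put
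$$\pi(x)=\lambda b\,(\omega(x_1),\dots,\omega(x_N))\in\mathbb R^{N\nu},\qquad \delta=\min(1,\sigma/16).$$
Distinct words $x,x'\in\mathcal C_0\cup\mathcal C_1$ with $x_0=x_0'$ differ in at least $N-k+1$ of the other coordinates. Therefore $|\pi(x)-\pi(x')|\ge\delta$.

Fix a smooth function $\phi$ supported in $[-\frac1{16},\frac1{16}]$ with $\phi(0)=1$. For $a\in\mathbb F$, set
$$g_a(y)=c_0\delta^s\sum_{x\in\mathcal C_1,\ x_0=a}\phi\big(|y-\pi(x)|^2/\delta^2\big).$$
The summands have disjoint supports. Hence $\|g_a^{(l)}\|\le Cc_0\delta^{s-l}$ for $0\le l\le r+1$, with $C$ depending only on $s$. It follows that
$$\|g_a^{(r)}(y)-g_a^{(r)}(y')\|\le Cc_0\min(\delta^\alpha,\delta^{\alpha-1}|y-y'|)\le Cc_0|y-y'|^\alpha .$$
Choose $c_0=c_0(s)$ so that $Cc_0\le1$.

To each word $x$ we attach a network on $\mathbb R^{N\nu}\times\mathbb R\subseteq\mathbb R^d$. Its first $Nb$ blocks form $N$ groups of $b$. Each branch in group $l$ is the constant $\omega(x_l)$, placed in the $l$-th copy of $\mathbb R^\nu$. Each remaining branch is $(y,\zeta)\mapsto(0,g_{x_0}(y))$. All these branches lie in $\mathcal F_s$.

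Starting from $0$, the first $Nb$ blocks reach $(\pi(x),0)$. The final value of $\zeta$ is therefore $\lambda(n-Nb)c_0\delta^s$ for $x\in\mathcal C_1$, and $0$ for $x\in\mathcal C_0$. Each branch is determined by one coordinate of $x$, so an ensemble of order $k$ has the same mean over the two codes. For some word, its error is thus at least half the gap, and so at least
$$\tfrac14c_0\,\lambda(n-k)\min(1,\sigma/16)^s.\tag{14}$$
Since $\sigma\le T$, this is at least $c\rho$. ∎

### 3.1 Interpretation and the depth of the ensemble

**The First Two Orders.** For $n\ge4$ we have $J_1=\{1\}$ and $J_2=\{1,2\}$, with $\gamma_2=2(n-1)/n$ in the second case. Substituting in (4) gives
$$A_1(z)=z+\lambda\sum_iF_i(z),\qquad A_2(z)=A_1(z)+\lambda^2\sum_{i<j}\frac{F_j\big(z+\frac\tau2F_i(z)\big)-F_j(z)}{\tau/2}.$$
For branches in $\mathcal F_2$, each quotient is within $C\tau$ of $F_j'(z)F_i(z)$. The case $s=k=2$ of Theorem 3.1 thus recovers (1), with remainder at most $C(\lambda n)^3$. Smaller $n$ are covered by appending zero branches.

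**The Need for Rescaling.** Take $d=1$, $z=0$, $n$ even and $F_i(x)=1+\mathrm{ReLU}(x-\frac12)$. At $\lambda=1/n$,
$$R(0)=(1+1/n)^{n/2}-\tfrac12\ \longrightarrow\ \sqrt e-\tfrac12\approx1.149 .$$
For small $\lambda$ we have $R(0)=\lambda n$, so the full Taylor series in $\lambda$ predicts the value $1$. A masked network with $j\le n/2$ blocks and no rescaling outputs $j/n$, so the Möbius expansion also predicts $1$ at every order $1\le k\le n/2$. Both fail because their terms never see the branches beyond $x=\frac12$. The error of $A_k$ is $\mathcal O(k^{-1/2})$.

**Effective Depth.** At $\lambda=1/n$, members of depth $\mathcal O(\varepsilon^{-2/s})$ give accuracy $\varepsilon$, whatever the depth and width. This order is necessary when $n$ and $d$ are large. For $s=1$, the proof also works with the single node $j=k$ and $\ell=0$, and gives
$$|R(z)-B_k(z)|\le C\tau^2/\sqrt k .$$
So for Lipschitz branches and $k\le n/2$, the plain average of the rescaled subnetworks of depth $k$ is already an optimal ensemble.

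## 4 The impact of $\lambda$ at initialization

The bound (14) holds for every $\lambda$. For fixed $k$, it diverges if $\lambda n\to\infty$ as $n\to\infty$. Thus $1/n$ is the largest scale at which a depth-uniform expansion exists for arbitrary branches. We now show that random initialization moves this threshold to $1/\sqrt n$, the scale favored by the experiments in [7].

Let the branches be independent, fix $z$, and put $\beta=\lambda\sqrt n$. Let $\mathcal E_k$ be the $L^2$ distance from $R(z)$ to the ensembles of order $k$ with square-integrable terms. We recall the Hoeffding decomposition [20, Chapter 8]:
$$R(z)=\sum_S\widehat R_S,\qquad \widehat R_S=\sum_{I\subseteq S}(-1)^{|S\setminus I|}\,\mathbb E\big[R(z)\mid (F_i)_{i\in I}\big].$$
Its terms are orthogonal, and $\sum_{|S|\le k}\widehat R_S$ is the best ensemble of order $k$. Hence
$$\mathcal E_k^2=\sum_{j>k}a_j,\qquad a_j=\sum_{|S|=j}\mathbb E|\widehat R_S|^2 .$$
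Let $\widetilde R$ be obtained by replacing each branch by a fresh copy, independently with probability $\epsilon$. Then
$$\mathbb E\big[\widetilde R(z)\mid F_1,\dots,F_n\big]=\sum_S(1-\epsilon)^{|S|}\widehat R_S.\tag{15}$$

We isolate the high orders with the finite differences
$$\varphi_m(j,\epsilon)=\sum_{t=0}^m(-1)^t\binom mt(1-t\epsilon)^j,\qquad \epsilon\le1/m .$$
By inclusion–exclusion, this is the probability that $j$ independent uniform points of $[0,1]$ hit each of $m$ disjoint intervals of length $\epsilon$. It is therefore nonnegative and nondecreasing in $j$. Considering the event that exactly one of the first $k+1$ points falls in each interval gives
$$\varphi_m\big(j,\tfrac1{k+1}\big)\ge m!\,(em)^{-m}\qquad(j\ge k+1\ge m).\tag{16}$$

### 4.1 The impact of $\lambda$ on centered branches

**Theorem 4.1.** *Let $F_1,\dots,F_n$ be independent random elements of $\mathcal F_s$ with $\mathbb EF_i(x)=0$ for every $x$. Let $\beta=\lambda\sqrt n\le T$, $|z|\le1$ and $s\le k<n$. Then*
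$$\mathcal E_k\le C\beta^{s+1}k^{-s/2}.$$
*If $d\ge3$ and $k\le n/2$, some such network has $\mathcal E_k\ge c\beta^{s+1}k^{-s/2}$ at $z=0$. The constants depend only on $s$ and $T$.*

*Proof.* Let the $\widetilde F_i$ be independent copies of the $F_i$. Apply Step 1 of the proof of Theorem 3.1 with $G_i=\widetilde F_i-F_i$ and $u=\mathbf 1_I$, for a fixed set $I$. Put $\sigma=\lambda\sqrt{|I|}\le T$.

The maps $F_i,G_i$ and their derivatives are centered and independent of the earlier blocks. Hence the $H_{i,q}$ and $H_i^*$ are martingale differences in $i$. By (6) and Gronwall's lemma, $\|z_i\|_p\le C_p$, and so $\|H_{i,0}\|_p\le C_p$.

We show by induction on $q\le r$ that $\|y_{i,q}\|_p+\|H_{i,q}\|_p\le C_p\sigma^q$ for all $p\ge2$. Given the lower orders, (6), (7) and (10) yield
$$\|y_{i,q}\|_p^2\le C_p\lambda^2\sum_{l<i}\big(\|y_{l,q}\|_p^2+\sigma^{2q}\big)+C_p\lambda^2|I|\,\sigma^{2q-2}.$$
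Gronwall's lemma and (10) complete the induction. In the same way, (9) gives
$$\|e_i\|_2^2\le C\lambda^2\sum_{l<i}\big(\|e_l\|_2^2+\sigma^{2s}\big)+C\sigma^{2r+2}.$$
Hence $\|e_i\|_2+\|H_i^*\|_2\le C\sigma^s$. By (8) and the orthogonality of martingale differences,
$$\|z_n(u)-z-P_0(u)\|_2\le C\beta\sigma^s.\tag{17}$$

Let $m=r+2\le k+1$ and $\epsilon=1/(k+1)$. For $0\le t\le m$, let $I$ contain each index independently with probability $t\epsilon$. Since $n\epsilon\ge1$, we have $\mathbb E|I|^{s/2}\le C(n\epsilon)^{s/2}$. The mean of $z+P_0(\mathbf 1_I)$ over $I$ is a polynomial in $t$ of degree at most $r+1$, so its $m$-th difference vanishes. Average over $I$ and the $\widetilde F_i$, and take the $m$-th difference in $t$. By (15), (17) and Jensen's inequality,
$$\Big\|\sum_S\varphi_m(|S|,\epsilon)\widehat R_S\Big\|_2\le C\beta^{s+1}\epsilon^{s/2}.$$
Orthogonality and (16) give the upper bound.

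For the lower bound, identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $N=\lfloor n/2\rfloor$ and $\kappa=\lambda^{-1}\arcsin\sqrt{k/N}$, so that $1/T\le\sqrt k/\beta\le\kappa\le C\sqrt k/\beta$. With independent uniform signs $\chi_i$, set
$$F_i(x,\zeta)=(\chi_i,0)\quad(i\le N),\qquad F_i(x,\zeta)=\big(0,\ c_0\chi_i\kappa^{-s}e^{\mathrm i\kappa x}\big)\quad(i>N).$$
These maps lie in $\mathcal F_s$ if $c_0=c_0(s,T)$ is small. The complex coordinate of $R(0)$ is
$$c_0\lambda\kappa^{-s}\Big(\sum_{i>N}\chi_i\Big)\prod_{i\le N}(\cos\kappa\lambda+\mathrm i\chi_i\sin\kappa\lambda).$$
Summing the squared moduli of its coefficients of degree greater than $k$ in the signs gives
$$\mathcal E_k^2\ge c_0^2\lambda^2\kappa^{-2s}(n-N)\,\mathbb P\big(\mathrm{Bin}(N,k/N)\ge k\big).$$
An integer mean of a binomial law is also its median [16], so the probability is at least $\frac12$. This proves the lower bound. ∎

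The restriction on $\beta$ cannot be dropped. For $F_i(x)=\chi_ix$ and $|z|=1$ we have $a_{k+1}=\binom n{k+1}\lambda^{2k+2}$, which diverges for fixed $k$ if $\beta\to\infty$ as $n\to\infty$.

### 4.2 The impact of $\lambda$ on ReLU networks

The lower bounds so far use specially designed branches. We now treat the fully connected version of the block used in the experiments of [7]:
$$F_i(x)=V_i\,\mathrm{ReLU}(U_ix),\qquad U_i\in\mathbb R^{d'\times d},\quad V_i\in\mathbb R^{d\times d'}.\tag{18}$$
All entries are independent, with law $\mathcal N(0,2/d)$ in $U_i$ and $\mathcal N(0,1/d')$ in $V_i$. Other variances only rescale $\lambda$. These branches are merely Lipschitz, but they obey the law of Theorem 4.1 with $s=3/2$.

**Theorem 4.2.** *Consider the branches (18) with $d\ge2$ and $d'\ge1$. Let $|z|=1$ and $\beta=\lambda\sqrt n\le T$. There are $c,C>0$, depending only on $T$, such that*
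$$\mathcal E_k\le C\beta^{5/2}k^{-3/4}\quad(2\le k<n),\qquad \mathcal E_k\ge c\beta^{5/2}k^{-3/4}\quad(2\le k\le cn).$$

*Proof.* Let $\theta\in[0,\pi]$ be the angle between $x$ and $y$. The arc-cosine formula [6] states that
$$\mathbb E\langle F_i(x),F_i(y)\rangle=\langle x,y\rangle+\Psi(x,y),\qquad \Psi(x,y)=\frac{|x||y|}\pi(\sin\theta-\theta\cos\theta)\ge0 .$$
Let $z_i$ and $\tilde z_i$ be the states of $R$ and $\widetilde R$. A resampled block adds nothing to their mean inner product, so
$$\mathbb E\langle z_i,\tilde z_i\rangle=\big(1+\lambda^2(1-\epsilon)\big)\mathbb E\langle z_{i-1},\tilde z_{i-1}\rangle+\lambda^2(1-\epsilon)\,\mathbb E\Psi(z_{i-1},\tilde z_{i-1}).\tag{19}$$
Solving this recursion and using (15), we obtain
$$K(\epsilon):=\sum_ja_j(1-\epsilon)^j=K_0(\epsilon)+\Gamma(\epsilon),$$
where $K_0(\epsilon)=(1+\lambda^2(1-\epsilon))^n$ and
$$\Gamma(\epsilon)=\lambda^2(1-\epsilon)\sum_{i=0}^{n-1}\big(1+\lambda^2(1-\epsilon)\big)^{n-1-i}\,\mathbb E\Psi(z_i,\tilde z_i).$$
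We have $|K_0'''|\le C\beta^6$ on $[0,1]$, $\Gamma\ge0$ and $\Gamma(0)=0$. Lemma B.1 gives constants $c_1,C_1>0$ such that
$$\Gamma(\epsilon)\le C_1\beta^5\epsilon^{3/2}\quad(\epsilon\ge1/n),\qquad \Gamma(\epsilon)\ge c_1\beta^5\epsilon^{3/2}\quad(\epsilon\le1/2).\tag{20}$$

For the upper bound, take $\epsilon=1/(k+1)$. By (16) and (20),
$$c\,\mathcal E_k^2\le\sum_ja_j\varphi_3(j,\epsilon)=\sum_{t=0}^3(-1)^t\binom3tK(t\epsilon)\le C\big(\beta^6\epsilon^3+\beta^5\epsilon^{3/2}\big)\le C\beta^5k^{-3/2}.$$

For the lower bound, fix $\Lambda\ge2$ with $2C_1\Lambda^{-1/2}\le c_1/2$. For $\Lambda/n\le\epsilon\le1/\Lambda$, define
$$Lg=g(\epsilon)-\frac{\Lambda^2}{\Lambda+1}\,g(\epsilon/\Lambda)-\frac{g(\Lambda\epsilon)}{\Lambda(\Lambda+1)}+\frac{(\Lambda-1)^2}\Lambda\,g(0).$$
This is the error at $\epsilon$ of quadratic interpolation at the nodes $0,\epsilon/\Lambda,\Lambda\epsilon$. It vanishes on quadratics, so $|Lg|\le C\min(\sup|g|,\ \epsilon^3\sup|g'''|)$, with suprema over $[0,1]$. By (20),
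$$L\Gamma\ge(c_1-2C_1\Lambda^{-1/2})\beta^5\epsilon^{3/2}\ge\tfrac12c_1\beta^5\epsilon^{3/2}.$$
On the other hand, applying $L$ to $K-K_0$ term by term gives
$$L\Gamma\le C\mathcal E_k^2+C\epsilon^3\sum_{j=3}^kj^3a_j+C\beta^6\epsilon^3 .$$
The upper bound already proved shows that
$$\sum_{j=3}^kj^3a_j\le\sum_{l\ge1,\ 2^l<k}8^{l+1}\mathcal E_{2^l}^2\le C\beta^5k^{3/2}.$$
With $\epsilon=\eta/k$, these estimates combine to
$$C\mathcal E_k^2\ge\big(\tfrac12c_1\eta^{3/2}-C\eta^3\big)\beta^5k^{-3/2}.$$
Fix $\eta\le1/\Lambda$ so small that the bracket is positive. This choice of $\epsilon$ is admissible whenever $k\le\eta n/\Lambda$. ∎

**Remark 4.3.** The explicit terms of (1) are defined almost surely for the branches (18), and they form an ensemble of order two. For every sufficiently large fixed $n$, their root mean square error is therefore at least of order $\lambda^{5/2}$ as $\lambda\to0$. No other second-order formula restores the exponent $3$.

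## 5 Conclusion

We have determined how accurately a residual network can be expanded into models that involve at most $k$ of its blocks. For arbitrary branches at scale $1/n$, extrapolated averages of subnetworks attain the optimal rate $k^{-s/2}$. Independent centered branches allow the same rate at scale $1/\sqrt n$, where Gaussian ReLU networks have the exact rate $k^{-3/4}$. In each case, the order needed for a given accuracy is bounded independently of the size of the network.

Two questions remain open here. The lower bound in Theorem 3.1 uses width of order $k\log k$, so narrower networks may admit faster expansions. The results at scale $1/\sqrt n$ use the independence of the blocks, and we do not know how much of them survives training.

## Appendix A. Sampling blocks without replacement

**Lemma A.1.** *Let $S$ be a uniform $j$-subset of $\{1,\dots,n\}$, with $1\le j<n$. Put $u_i=\frac nj\mathbf 1_{i\in S}-1$ and $v=n\sqrt{h_j}$. If each $X_l\in\mathbb R^d$ is a function of $u_1,\dots,u_{l-1}$, then for $p\ge2$,*
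$$\Big\|\max_i\Big|\sum_{l\le i}u_lX_l\Big|\Big\|_p\le C_p\,v\,\big\|\max_l|X_l|\big\|_{2p}.$$

*Proof.* For every $S$ we have $\sum_iu_i=0$ and $\sum_iu_i^2=n(n-j)/j=v^2$. Let $\Sigma_m$ be the sum of the last $m$ variables $u_i$. The $u_i$ are exchangeable, with variance $v^2/n$ and negative covariances, so $\mathbb E\Sigma_m^2\le v^2m/n$.

Hoeffding's inequality [11] states that a sum of $t$ draws without replacement from a population in $[0,1]$ deviates from its mean by at least $x$ with probability at most $2e^{-2x^2/t}$. Apply it to the smaller of $S$ and its complement, which has size at most $2j(n-j)/n$. This gives $\mathbb P(|\Sigma_m|\ge x)\le2e^{-x^2/v^2}$. By Cauchy–Schwarz,
$$\mathbb E|\Sigma_m|^p\le(\mathbb E\Sigma_m^2)^{1/2}(\mathbb E|\Sigma_m|^{2p-2})^{1/2}\le C_pv^p(m/n)^{1/2}.$$

By exchangeability, $\mu_l:=\mathbb E[u_l\mid u_1,\dots,u_{l-1}]$ equals $\Sigma_m/m$ with $m=n-l+1$. Hence $Z=\sum_l|\mu_l|$ satisfies, for every $p\ge2$,
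$$\|Z\|_p\le C_pv\sum_{m=1}^n\frac1m\Big(\frac mn\Big)^{1/(2p)}\le C_pv .$$
Write $u_lX_l=(u_l-\mu_l)X_l+\mu_lX_l$. The first terms are martingale differences with square function at most $(v+Z)\max_l|X_l|$. The partial sums of the second terms are at most $Z\max_l|X_l|$ in norm. The lemma follows from (6) and Hölder's inequality. ∎

## Appendix B. The angle between two resampled networks

**Lemma B.1.** *In the setting of Theorem 4.2, for $0\le i\le n$,*
$$\mathbb E\Psi(z_i,\tilde z_i)\le C(\beta^2\epsilon)^{3/2}\quad(1/n\le\epsilon\le1),\qquad \mathbb E\Psi(z_i,\tilde z_i)\ge c(\lambda^2i\epsilon)^{3/2}\quad(0\le\epsilon\le1).$$

*Proof.* Since $\sin\theta-\theta\cos\theta=\int_0^\theta t\sin t\,dt$, the function $\Psi$ lies between two positive multiples of $|x||y|\theta^3$.

**Positive moments.** Given $U_i$, the vector $F_i(x)-F_i(y)$ is a centered isotropic Gaussian with coordinate variance at most $|U_i(x-y)|^2/d'$. Gaussian moment bounds give $\|F_i(x)-F_i(y)\|_p\le C_p|x-y|$, uniformly in $d$ and $d'$. Since $F_i(0)=0$, inequality (6) and Gronwall's lemma give $\|z_i\|_p=\|\tilde z_i\|_p\le C_p$.

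Condition on the set $I$ of resampled blocks. Then $z_i-\tilde z_i$ is a martingale, and
$$\|z_i-\tilde z_i\|_p^2\le C_p\lambda^2|I|+C_p\lambda^2\sum_{l<i}\|z_l-\tilde z_l\|_p^2 .$$
Applying Gronwall's lemma and averaging over $I$ gives $\|z_i-\tilde z_i\|_9\le C\beta\sqrt\epsilon$ when $n\epsilon\ge1$.

**A negative moment.** Let $\hat x$ be a unit vector in $\mathbb R^2$. For all $y\ne-\hat x$,
$$|\hat x+y|^{-3/2}\le1-\tfrac32\langle\hat x,y\rangle+C|y|^2+|\hat x+y|^{-3/2}\mathbf 1_{|\hat x+y|<1/2}.$$
This follows from Taylor's formula when $|y|\le\frac12$, and by taking $C$ large otherwise. Let $y=bg$, with $g$ a standard Gaussian in $\mathbb R^2$. On the disc $|\hat x+y|<\frac12$, its density is at most $(2\pi b^2)^{-1}e^{-1/(8b^2)}\le Cb^2$. The singularity is integrable in the plane, so
$$\mathbb E|\hat x+bg|^{-3/2}\le1+Cb^2\qquad(b\ge0).$$

Given $z_{i-1}=x\ne0$ and $U_i$, the state $z_i$ has law $\mathcal N(x,b^2|x|^2I_d)$, where $b^2=\lambda^2|\mathrm{ReLU}(U_ix)|^2/(d'|x|^2)$. The mean of $b^2$ over $U_i$ is $\lambda^2/d$. Projection onto a plane containing $x$ can only decrease $|z_i|$. By induction,
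$$\mathbb E|z_i|^{-3/2}\le(1+C\lambda^2)^i\le C .$$

**The upper bound.** We have $\theta\le\pi|x-y|/\max(|x|,|y|)$, and hence $\Psi(x,y)\le C|x-y|^3/|x|$. By Hölder's inequality,
$$\mathbb E\Psi(z_i,\tilde z_i)\le C\|z_i-\tilde z_i\|_9^3\,\big(\mathbb E|z_i|^{-3/2}\big)^{2/3}\le C(\beta^2\epsilon)^{3/2}.$$

**The lower bound.** Let $N_i=|z_i||\tilde z_i|$ and $\Omega_i=z_i\wedge\tilde z_i$, where $|x\wedge y|=|x||y|\sin\theta$. If the two networks are in states $x,y$ and their next branches are $F,\widetilde F$, the increment of $\Omega$ is
$$\lambda F(x)\wedge y+\lambda\,x\wedge\widetilde F(y)+\lambda^2F(x)\wedge\widetilde F(y).$$
Its conditional mean is zero. For a resampled block this follows from independence. For a shared block it follows because $\mathbb E[(Va)(Va')^{\top}]=\langle a,a'\rangle I_d/d'$ is symmetric. Thus $\Omega_i$ is a martingale.

For a resampled block the three terms are orthogonal in $L^2$. By rotation invariance, the first has mean square $\lambda^2(1-1/d)|x|^2|y|^2$. Also, (19) gives $\mathbb EN_l\ge\mathbb E\langle z_l,\tilde z_l\rangle\ge1$. Therefore
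$$\mathbb E|\Omega_i|^2\ge\tfrac12\lambda^2\epsilon\sum_{l<i}\mathbb EN_l^2\ge\tfrac12\lambda^2i\epsilon .$$

Finally, write $\Psi_i=\Psi(z_i,\tilde z_i)$. Since $\sin\theta\le\theta$, we have $|\Omega_i|^3\le C\Psi_iN_i^2$, and so $|\Omega_i|^2\le C\Psi_i^{1/2}|\Omega_i|^{1/2}N_i$. Hölder's inequality with exponents $2,4,4$ gives
$$\mathbb E|\Omega_i|^2\le C(\mathbb E\Psi_i)^{1/2}\big(\mathbb E|\Omega_i|^2\big)^{1/4}\|N_i\|_4 .$$
As $\|N_i\|_4\le C$, we conclude that $\mathbb E\Psi_i\ge c(\mathbb E|\Omega_i|^2)^{3/2}\ge c(\lambda^2i\epsilon)^{3/2}$. ∎
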